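# Private Evolution Remembers

Claude

*Autonomous unpublished manuscript*

## Abstract

Private Evolution (PE) builds differentially private (DP) synthetic data through $T$ rounds of noisy nearest-neighbor voting. Its noise is set by composition, as though every round were published. Since PE is known to forget its initialization at a geometric rate, one may hope that it also forgets old votes, so that the privacy loss of its final output stops growing with $T$. We show that this can fail completely. With the multi-scale Gaussian variation API, on every convex body and for a natural range of hyperparameters, the final dataset alone requires noise $\Omega(\sqrt{T\log(1/\delta)}/(n\varepsilon))$. This matches composition up to an absolute constant. We also find a regime in which the privacy loss does converge: if each selected point is replaced by one smooth variation, any number of rounds is private at the noise level of a single round. In that same regime, keeping the selected points among the candidates brings back a loss growing as $T^{1/2-o(1)}$ on some convex domains.

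## 1 Introduction

Private Evolution, introduced by Lin et al. [2], generates DP synthetic data without training a model. It maintains a synthetic dataset and asks a public generator for variations of its points. Each sensitive record votes for its nearest candidate, and the next synthetic dataset is sampled according to the noisy vote counts.

González, Fanti and Ramdas [1] proved that a version of PE converges in Wasserstein distance. Each round contracts the error, up to a term that depends on the noise. The noise, however, grows with the number of rounds. For $n$ records it is
$$\sigma=\frac{4\sqrt{T\log(1.25/\delta)}}{n\varepsilon}.\tag{1}$$
In their experiments, running PE for too long therefore makes the output worse.

Formula (1) protects the entire history of the algorithm. When the generator is run locally, only the last dataset $S_T$ needs protection. For noisy gradient descent on smooth convex problems over bounded domains, the privacy loss of the last iterate stops growing after a burn-in period [7]. We ask whether the same is true of PE: *its error converges, but does its privacy loss?*

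**Theorem 1 (Informal).** *Run PE with Gaussian variations and release only $S_T$.*

1. *On every convex body, with a fine enough smallest variation scale and a threshold above the noise level and the average vote count, $(\varepsilon,\delta)$-DP forces $\sigma\ge\sqrt{T\log(1/\delta)}/(45n\varepsilon)$, for $T$ up to a power of the number of synthetic samples.*
2. *If the variation scales are fixed, there are slightly fewer than $1/\sigma$ synthetic samples, and each is replaced by one variation, then $\sigma=4\sqrt{\log(2/\delta)}/(n\varepsilon)$ suffices for every $T$.*
3. *If the algorithm in part 2 also keeps each synthetic sample as a candidate, then on some convex bodies its privacy loss grows as $T^{1/2-o(1)}$.*

**Contributions.**

- We prove that (1) is optimal up to a constant for the last iterate (Theorem 2). The adversary chooses only the sensitive dataset.
- We give a guarantee independent of $T$ for smooth APIs on any compact metric space (Theorem 3). To our knowledge, all previous guarantees for PE pay for every round.
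- We connect PE to broadcasting on trees, and use this to show that keeping parents is enough to destroy that guarantee (Theorem 5).

Related work is discussed in Appendix A.

## 2 Preliminaries

**Definition (Differential privacy).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in\mathcal E]\le e^\varepsilon\mathbb P[\mathcal A(S')\in\mathcal E]+\delta$ for every event $\mathcal E$, whenever $S'$ is obtained from $S$ by replacing one record.

For datasets that differ in $g$ records, iteration gives
$$\mathbb P[\mathcal A(S)\in\mathcal E]\le e^{g\varepsilon}\,\mathbb P[\mathcal A(S')\in\mathcal E]+\delta\sum_{i=0}^{g-1}e^{i\varepsilon}.\tag{2}$$

**Notation.** The data space $(\Omega,\rho)$ is compact with diameter at most $1$. Unless stated otherwise, it is a convex body in $\mathbb R^d$ with the Euclidean metric, and $\Pi$ is the projection onto it. We write $\mu_S$ for the empirical distribution of $S$, $B(x,r)$ for a closed ball, and $\Phi$ for the standard normal distribution function.

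For a signed measure $w$, let $\|w\|_{\rm BL}$ be the supremum of $\int f\,dw$ over $1$-Lipschitz $f$ with $|f|\le1$. For probability measures, $\|\nu-\nu'\|_{\rm BL}$ equals the Wasserstein distance $W_1(\nu,\nu')$. The positive constants $c,C$ may change between occurrences.

## 3 Background: PE and Its Privacy Accounting

We study the practical form of PE, as stated in [1, Algorithm 3].

> **Algorithm 1 (Private Evolution).** Input: $S\in\Omega^n$, rounds $T$, number of synthetic samples $m$, noise level $\sigma>0$, threshold $H\ge0$.
>
> Draw $S_0\in\Omega^m$ independently of $S$. For $t=1,\dots,T$:
>
> 1. Apply the variation API independently to each point (*parent*) of $S_{t-1}$. Let $V_t$ be the resulting list of *candidates*.
> 2. Let $\hat\mu_t[i]$ be the fraction of records whose nearest candidate is $V_t[i]$, with ties going to the smallest index.
> 3. Set $\tilde\mu_t=\hat\mu_t+Z$, where $Z\sim\mathcal N(0,\sigma^2I)$.
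> 4. Give $V_t[i]$ the weight $w_t[i]=\tilde\mu_t[i]\,\mathbf 1\{\tilde\mu_t[i]\ge H\}$. Normalize to a distribution $\nu_t$, taken uniform if all weights vanish.
> 5. Let $S_t$ consist of $m$ independent samples from $\nu_t$.
>
> Return $S_T$.

Given $\alpha\in(0,1/2]$, put $L=\lceil\log_2(1/\alpha)\rceil$ and
$$s_l=\frac{\alpha2^{l-1}}{\sqrt\pi\,[(\sqrt d+\log2)^2+\log2]},\qquad l=1,\dots,L.$$
The top scale $s_L$ lies between two constants that depend only on $d$. Let $G_l(z)$ be the law of $\Pi(z+s_lN)$, where $N\sim\mathcal N(0,I_d)$. We consider three APIs.

- The **full API**, analyzed in [1], returns $z$ and two independent draws from each $G_l(z)$.
- The **replacing API** returns one draw from $\frac1L\sum_lG_l(z)$. Parents are discarded, as in the image algorithm of [2].
- The **retaining API** returns $z$ together with the draw of the replacing API. Parents are kept, as in [1, 3, 4].

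**Limitations of the existing analysis.** The contraction in [1] says that $S_t$ approaches $S$ in $W_1$. Privacy depends instead on the joint law of all $m$ points, including displacements far too small to affect $W_1$. Our lower bounds store information in these displacements.

## 4 Privacy of the Last Iterate

### 4.1 Composition is tight

**Theorem 2 (Main result).** *Fix a convex body $\Omega\subset\mathbb R^d$ and $\beta\in(0,1)$. There are $\kappa,C_*,m_0>0$ with the following property. Suppose that $n\ge m\ge m_0$, $\varepsilon\in(0,1]$, and*
$$\alpha=m^{-(1+\beta)/d},\qquad C_*\max\Big\{\frac{\log m}m,\ \sigma\sqrt{\log m}\Big\}\le H\le m^{\beta/4-1},$$
$$m^{-\kappa}\le\delta\le10^{-6}\varepsilon^2,\qquad 60\log(1/\delta)\le T\le m^\kappa.$$
*Run Algorithm 1 with the full API and any law of $S_0$. If $S_T$ is $(\varepsilon,\delta)$-DP, then*
$$\sigma\ge\frac{\sqrt{T\log(1/\delta)}}{45\,n\varepsilon}.$$

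The bound agrees with (1) in all four parameters. The hypotheses allow $m=n$ with a threshold that removes empty bins. They also allow $m=\tilde\Theta(1/\sigma)$, as in [1]. The smallest scale lies between the orders $m^{-1/d}$ used in [1] and $m^{-2/d}$ used in [4].

*Proof sketch.* The dataset has three parts: a small diffuse *cloud*, a nearby *switch* of about $nH$ identical records, and a distant *ledger* of heavy atoms.

When many parents lie near the cloud, their variations split its votes so finely that all its bins fall below the threshold. The cloud then disappears from the synthetic data. It takes one round to return if the switch passed the threshold, and two otherwise. Thus PE oscillates, and each period is decided by a coin whose bias moves by about $1/(n\sigma)$ when one record changes.

While the cloud is absent, normalization gives its share of the samples to the ledger. Each ledger atom keeps the closest variation it has ever seen. Together, the final distances reveal exactly how often the cloud was absent, and hence the aggregate outcome of $\Theta(T)$ coins. Appendix B has the full proof. ∎

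### 4.2 When the privacy loss converges

**Definition (Smooth API).** Let $0<a\le1\le A$. An API that returns a single draw from a law $Q_z$ is *$(a,A)$-smooth* if there is a probability measure $\lambda$ on $\Omega$ such that, for all $z,z'$ and all Borel $E$,
$$Q_z(E)\ge a\lambda(E),\qquad|Q_z(E)-Q_{z'}(E)|\le A\rho(z,z')\lambda(E).$$
Its *resolution* is $\ell_m=\sup_x\int_0^1\exp\big(-am\lambda(B(x,r))/4\big)\,dr$.

**Theorem 3.** *Run Algorithm 1 with an $(a,A)$-smooth API on a compact metric space. Let $\varepsilon,\delta\in(0,1]$, and set*
$$\sigma=\frac{4\sqrt{\log(2/\delta)}}{n\varepsilon},\qquad b=\frac{4(H+\sigma)^2}\sigma,\qquad\tau=\Big\lceil\log_2\frac{128mA}\delta\Big\rceil.$$
*Suppose that $m\ge\tau(n\sigma)^2$ and*
$$96\,\frac Aa\,\log(en)\log(em)\,(\ell_m+mb)\le1.\tag{3}$$
*Then for every $T\ge1$, the pair $(V_T,\tilde\mu_T)$ is $(\varepsilon,\delta)$-DP. In particular, so is $S_T$.*

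*Proof sketch.* Changing one candidate moves about $1/m$ of the votes over a distance of about $\ell_m$. It follows that two runs on the same data can be coupled to contract in $W_1$, so only the last $\tau$ rounds matter. Each of these rounds except the last is seen only through fresh variations, and costs almost no privacy. See Appendix C. ∎

**Corollary 4.** *Fix $d$, $\alpha$, $\varepsilon\in(0,1]$ and $r>0$, and use the replacing API. Let $\delta=n^{-r}$ and $m=\lfloor n/\log^5n\rfloor$, take $\sigma$ as in Theorem 3, and let $0\le H\le4\sigma\sqrt{\log n}$. For large $n$, the pair $(V_T,\tilde\mu_T)$ is $(\varepsilon,\delta)$-DP on every convex body and for every $T$.*

*If the last round uses the bounded Lipschitz projection of [1] in place of thresholding, then also $\mathbb E\,W_1(\mu_S,\mu_{S_T})=\tilde O(n^{-1/\max\{d,2\}})$, uniformly in $T$.*

The accuracy bound is the rate of [1], and it holds already at $T=1$. What is new is that neither guarantee deteriorates with further rounds.

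## 5 Connections between PE and Broadcasting on Trees

Theorems 2 and 3 differ in their thresholds and scales as well as in their treatment of parents. The next result isolates the last difference.

**Theorem 5.** *Fix $d\ge3$ and $\eta\in(0,1/10]$. There is $T_0$ with the following property. Suppose that*
$$T_0\le T\le m^{1/4},\qquad m\le n,\qquad\alpha\ge1/m,\qquad4\sigma\sqrt{\log m}\le H\le1/m.$$
*Run Algorithm 1 with the retaining API and independent uniform initial points. There are a convex body in $\mathbb R^d$ and two datasets, differing in*
$$g=\lceil T^{\eta-1/2}\,n/m\rceil$$
*records, whose outputs have total variation distance at least $1-\eta$. Consequently, $(\varepsilon,\varepsilon/10)$-DP of $S_T$ forces $\varepsilon>1/g$.*

Take the parameters of Corollary 4 with $H=4\sigma\sqrt{\log n}$, and let $T=\lceil\log^{11}n\rceil$. For small $\eta$ and large $n$ we get $g=1$. The replacing API is then private, while the retaining API lets an observer distinguish two neighboring datasets almost perfectly. In this example the synthetic data is, with high probability, arbitrarily close to $S$ in $W_1$ from the first round on. So accuracy does not prevent the leak.

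*Proof sketch.* We blunt the tip of a cone so that projected variations land on designated vertices at prescribed rates. These vertices form a tree. When a vertex is present, it takes votes from its children and shortens their lives. Deeper vertices evolve more slowly, so they average the history of the root.

Each level loses a constant factor of the signal, but with branching number $D$ it gains a factor $\sqrt D$ from averaging. This is the mechanism behind the Kesten–Stigum bound for broadcasting on trees [13]. Taking $D$ large gives the exponent $1/2-\eta$. See Appendix D. ∎

## 6 Conclusion

Convergence of PE in Wasserstein distance does not imply convergence of its privacy loss. Retained parents can record the history of the votes well enough to make composition tight. Replacing them by smooth variations erases that history.

**Limitations and future work.** Our results concern threshold selection, and we do not settle the case where every round uses the bounded Lipschitz projection. Theorem 2 does not cover $H=0$ or the exact scale $\beta=0$ of [1]. The domain in Theorem 5 depends on the parameters. The Gaussian results are asymptotic in fixed dimension, and they do not give attacks on deployed systems. Theorem 3 requires the API queries to remain hidden, so it does not protect against an untrusted API provider.

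## Appendix A. Related work

*Private Evolution.* The guarantees in [1, 2, 3, 4] compose the $T$ histograms. McMillan, Talwar and Zhou [4] prove intrinsic-dimension rates and observe that vote dilution can eliminate a cluster. Our cloud uses the same effect. Aketi, Ullah and Gade [5] audit PE empirically. Their adversary inserts probes among the candidates and sees the noisy histograms, while ours does neither.

*Hidden-state privacy.* Amplification by iteration is developed in [6, 7], and amplification by mixing in [8]. The proof of Theorem 3 uses the one-coordinate comparison of path coupling [12], and the fact that samples from a smoothed histogram are private [11]. For DP-SGD, the works [9, 10] design a loss or regularizer that writes the history into the last iterate. In Theorem 2 the algorithm is fixed, and the data alone creates the memory.

## Appendix B. Proof of main result

*Proof of Theorem 2.* Let $j_+=\lceil nH\rceil$ and $j_-=j_+-2$. Define
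$$q_\pm=\Phi\Big(\frac{j_\pm/n-H}\sigma\Big),\qquad F_k(q)=\mathbb P[\mathrm{Bin}(k,q)\ge3k+4-T].$$
Then $q_+\ge\frac12$ and $q_-\le\frac12-\Delta$, where $\Delta=\frac13\min\{1,1/(n\sigma)\}$. The function $F_k$ is nondecreasing and $m^{-\kappa}\le\delta$. So Lemma 6 below and (2) give
$$F_k(\tfrac12)\le e^{2\varepsilon}F_k(\tfrac12-\Delta)+13\delta.\tag{4}$$

Put $x=\sqrt{T\log(1/\delta)}/20$, which is at least $5$. Let $k$ be the smallest even integer for which $y:=5k/2+4-T\ge x$. Then $k\ge2T/5$ and $y\le2x\le k/8$. Also, $F_k(q)$ is the probability of at least $k/2+y$ successes.

For even $k$ and integers $0\le y\le k/8$, we have $\mathbb P[\mathrm{Bin}(k,\frac12)\ge k/2+y]\ge\frac1{15}e^{-16y^2/k}$ by [14, Proposition 7.3.2]. Hence $F_k(\frac12)\ge\sqrt\delta/15$.

An outcome with $X\ge k/2+x$ successes has likelihood ratio
$$(1-2\Delta)^X(1+2\Delta)^{k-X}\le e^{-4\Delta x}.$$
Hence $F_k(\frac12-\Delta)\le e^{-4\Delta x}F_k(\frac12)$. If $4\Delta x\ge3\varepsilon$, then (4) yields $\varepsilon\sqrt\delta/30\le13\delta$, contradicting $\sqrt\delta\le\varepsilon/1000$. Therefore
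$$\min\Big\{1,\frac1{n\sigma}\Big\}<\frac{45\varepsilon}{\sqrt{T\log(1/\delta)}}<1,$$
which proves the theorem. ∎

### B.1 Lemma used in the proof of Theorem 2

**Lemma 6.** *For suitable $\kappa,C_*,m_0$, the hypotheses on the parameters in Theorem 2 imply the following. There are datasets $S^+,S^-$ differing in two records, and events $\mathcal E_k$, such that for all $k\ge1$,*
$$\big|\mathbb P_{S^\pm}[S_T\in\mathcal E_k]-F_k(q_\pm)\big|\le m^{-\kappa}.$$

*Proof.* Constants depend only on $\Omega$ and $\beta$. We write "w.h.p." for conditional probability at least $1-m^{-c}$ given the past. We choose $\kappa$ last, so that the failure probabilities over all rounds sum to at most $m^{-\kappa}$.

**Step 1: two facts about the API.** Fix two disjoint closed balls in the interior of $\Omega$. Put
$$s=s_1,\qquad r_0=m^{-(1+\beta/2)/d},\qquad u=C_1(\log m/m)^{1/d},\qquad C_0=2+2\sqrt d,$$
where $C_1$ is large. Each of the ratios $u^2/s$, $s/r_0$ and $r_0/u$ is at most $m^{-c}$.

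* **(F1)** At an interior point $x$, the $2L$ random variations of $z$ have total density at most $C\max\{s,|x-z|\}^{-d}$.
* **(F2)** Let $x_0$ lie in one of the two balls, and let $s\le r\le1$. If at least $m/4$ parents lie in $B(x_0,C_0r)$, then w.h.p. every point of $B(x_0,C_0s)$ has a candidate within distance $ur$.

Fact (F1) follows by summing the Gaussian densities over the dyadic scales. For (F2), choose $s_l$ comparable to $r$. Each of these parents has a variation with density at least $cr^{-d}$ on $B(x_0,C_0s+ur)$. Take a $(ur/2)$-net of $B(x_0,C_0s)$ with at most $m$ points. The ball of radius $ur/2$ about a net point is missed with probability at most $e^{-cmu^d}\le m^{-3}$, and a union bound applies.

**Step 2: the datasets.** Pick $o$ and $o'$ uniformly from the two balls. The expected number of points of $V_1$ within distance $r$ of either is at most $Cr^dm\log m$. By Markov's inequality and averaging, we can fix $o,o'$ so that w.h.p. $V_1$ has no point within $r_0$ of them and at most $\sqrt m$ points within $2u$ of them.

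Let $K=\lfloor m^{1/(4d)}\rfloor$, and let $e_1$ be the first coordinate vector. The dataset $S^\pm$ has three parts.

- The *cloud* is a regular grid of $\lfloor(n/2)^{1/d}\rfloor^d$ records in $o+[0,s]^d$. Its mass $p$ lies in $[1/3,1/2]$.
- The *switch* consists of $j_\pm$ records at $o-se_1$. Its mass is at most $2H$.
- The *ledger* spreads the remaining records as evenly as possible over the points $x_i=o'+is\,m^{-1/(2d)}e_1$, for $1\le i\le K$. Each has mass at least $1/(4K)$.

We obtain $S^+$ from $S^-$ by moving two records from the ledger to the switch.

**Step 3: the dynamics.** W.h.p. every noise coordinate in a round satisfies $|Z_i|\le H/2$. Then bins with vote mass below $H/2$ get weight zero. Every weight is within $2H$ of its vote mass, and the total weight is at most $2$.

The candidate nearest to $x_i$ has weight at least $1/(5K)$, so w.h.p. it is sampled, for all $i$. Since parents remain candidates,
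$$\operatorname{dist}(x_i,S_t)=\min_{t'\le t}\operatorname{dist}(x_i,V_{t'}).\tag{5}$$
The ledger votes for at most $K$ bins, so its total weight is $1-p\pm m^{-c}$.

In round 1, by (F2) with $r=1$, the ledger votes for points at distance between $r_0$ and $2u$ from $o'$. In round 2, by (F2) with $r=u$, each $x_i$ gets a candidate within $u^2$. By (5), from then on the ledger votes only inside the *ledger zone* $B(o',sm^{-1/(4d)}+u^2)$. This zone has radius at most $sm^{-c}$.

We classify $S_t$ by the points that were not selected through ledger votes.

| Type | These points are |
|---|---|
| near | $(p\pm m^{-c})m$ points in $B(o,C_0s)$ |
| far | $(p\pm m^{-c})m$ points at distance between $r_0$ and $2u$ from $o$ |
| seeded | between $1$ and $20mH$ points in $B(o,2s)$ |
| empty | none |

Suppose the cloud and switch vote for at most $m^{-c}/H$ bins. Then their total weight is $p\pm m^{-c}$, and by Hoeffding's inequality they receive $(p\pm m^{-c})m$ samples w.h.p. We use this in the first three of the following transitions, each of which holds w.h.p.

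*Empty to far.* All parents are at constant distance from $o$. By (F1) and Markov's inequality, there is no candidate within $r_0$ of $o$, and there are at most $\sqrt m$ within $2u$. By (F2) with $r=1$, the cloud and switch vote for candidates within $2u$ of $o$. By Step 2, the same argument shows that $S_1$ is far.

*Far to near.* By (F2) with $r=u$, their votes go to $B(o,C_0s)$. By (F1), this ball contains $O(m(s/r_0)^d)=O(m^{1-\beta/2})$ candidates in expectation. So w.h.p. it contains at most $m^{1-3\beta/8}\le m^{-\beta/8}/H$.

*Seeded to near.* A retained parent lies within $2s$ of $o$, so their votes again go to $B(o,C_0s)$. By (F1), w.h.p. no variation of a ledger parent lands there. The ball thus contains at most $20(2L+1)mH\le m^{-c}/H$ candidates.

*Near to seeded or empty.* By (F2) with $r=s$, every cloud or switch record has a candidate within $us$. A ball of radius $us$ contains cloud mass at most
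$$(2un^{1/d}+1)^d/n\le C\log m/m<H/2,$$
provided $C_*$ is large. The switch is at distance at least $s>2us$ from the cloud, so it has a bin to itself. Hence all cloud bins get weight zero.

The switch bin passes the threshold when $j_\pm/n+Z_i\ge H$. Given the past and the candidates, this has probability exactly $q_\pm$. If it fails, the next dataset is empty. If it passes, its weight lies in $[H,3H]$ and the total weight lies in $[1/3,1]$. Since $mH\ge C_*\log m$, a Chernoff bound shows that the next dataset is seeded.

Call seeded and empty datasets *off*. We have coupled the run with independent $\mathrm{Bernoulli}(q_\pm)$ coins $\xi_1,\xi_2,\dots$, continuing with fresh coins after any failure. The first off dataset is $S_3$, and the $i$th gap between off times is $3-\xi_i$. Let $N$ count the off datasets among $S_2,\dots,S_{T-1}$. Outside the failure events,
$$N\ge k+1\iff\xi_1+\dots+\xi_k\ge3k+4-T.\tag{6}$$

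**Step 4: reading $N$ from $S_T$.** Let $\phi=2\sum_l(2\pi s_l^2)^{-d/2}$, which is of order $s^{-d}$. Define $r_*$ by
$$m\phi\operatorname{vol}B(0,r_*)=K^{-2/3}.$$
Since $r_*\le Csm^{-1/d}$, the balls $B(x_i,r_*)$ are disjoint. They contain no point of $V_1$. Call a random variation that lands in one of them a *hit*.

On these balls, the variations of a parent in the ledger zone have total density $(1\pm m^{-c})\phi$. Every other parent is at distance at least $r_0/2$, so by (F1) it contributes at most $m^{-c}\phi$. Given $S_t$, the number of hits in round $t+1$ is therefore a sum of independent indicators with mean $(f_t\pm m^{-c})K^{1/3}$. Here $f_1=0$. For $t\ge2$, we have $f_t=1$ if $S_t$ is off, and $f_t=1-p$ otherwise.

By Chebyshev's inequality, the number of hits is w.h.p. within $K^{1/4}$ of its mean. The probability that some ball is hit twice during the run is at most $K(CTK^{-2/3})^2=O(T^2K^{-1/3})$. When this does not happen, (5) shows that
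$$Y=\#\{i:\operatorname{dist}(x_i,S_T)\le r_*\}$$
is the total number of hits. Thus
$$K^{-1/3}Y=(1-p)(T-2)+pN\pm Tm^{-c}.$$
For small $\kappa$, rounding recovers $N$ exactly, by the same rule for both datasets. Let $\mathcal E_k$ be the event that the recovered value is at least $k+1$. The lemma follows from (6). ∎

## Appendix C. Proofs for smooth APIs

Write $\nu Q=\int Q_z\,\nu(dz)$. Given $\nu_t$, the list $V_{t+1}$ consists of $m$ independent draws from $\nu_tQ$. Smoothness and Kantorovich duality give
$$\nu Q\ge a\lambda,\qquad|\nu Q(E)-\nu'Q(E)|\le A\,W_1(\nu,\nu')\lambda(E).\tag{7}$$

A bin with vote mass $h$ and noise $z$ has weight $h+\psi(h,z)$, where $\psi(h,z)=z$ if $h+z\ge H$, and $\psi(h,z)=-h$ otherwise. In both cases $|\psi(h,z)|\le H+|z|$.

Call a noise vector *good* if $\sum_i(H+|Z_i|)\le1/2$. Condition (3) implies $m(H+\sigma)\le1/4$. By Gaussian concentration, the noise is good with probability at least $1-e^{-m/2}$. Good noise gives total weight at least $1/2$, whatever the candidates and data. Viewing weights as measures on $\Omega$, their normalizations then satisfy
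$$W_1(\nu,\nu')\le\frac{2\|w-w'\|_{\rm BL}}{w(\Omega)}\le4\|w-w'\|_{\rm BL}.\tag{8}$$

We use the following facts on zero-concentrated DP (zCDP) [15]:

- An $\varepsilon_0$-DP algorithm is $\varepsilon_0^2/2$-zCDP.
- The Gaussian mechanism with sensitivity $\sqrt2/n$ is $(n\sigma)^{-2}$-zCDP.
- The parameters add under adaptive composition.
- $\varrho$-zCDP implies $(\varrho+2\sqrt{\varrho\log(1/\delta')},\delta')$-DP.

*Proof of Theorem 3.* First consider a run of at most $\tau$ rounds. Fix good noise vectors for all rounds except the last. Given $V_t$, changing one record changes at most two weights, each by at most $H+1/n\le b/4$. By (7) and (8), each entry of $V_{t+1}$ is then $\varepsilon_0$-DP, with $\varepsilon_0=2Ab/a\le1/m$.

The candidate lists and the last histogram are thus jointly $\varrho$-zCDP, where
$$\varrho\le\frac\tau m+\frac1{(n\sigma)^2}\le\frac{\varepsilon^2}{8\log(2/\delta)}.$$
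So they are $(\varepsilon,\delta/2)$-DP. This remains true after averaging over good noise vectors. Removing the conditioning changes the law by at most $\tau e^{-m/2}$ in total variation.

For $T>\tau$, compare the run with a run of $\tau$ rounds on the same dataset. Start from the pair $(\nu_{T-\tau+1},\nu'_1)$ and apply Lemma 7 repeatedly. This gives
$$\mathbb E\,W_1(\nu_{T-1},\nu'_{\tau-1})\le2^{2-\tau}+2e^{-m/2}.$$
By (7), the final lists and histograms can be made equal, except with probability at most $mA$ times this bound.

For every $T$, the output is therefore within total variation distance
$$\gamma=mA(2^{2-\tau}+2e^{-m/2})+\tau e^{-m/2}$$
of an $(\varepsilon,\delta/2)$-DP algorithm. Since $m\ge4\tau$, the choice of $\tau$ gives $\gamma\le\delta/8$. Finally, $\delta/2+(1+e^\varepsilon)\gamma\le\delta$. ∎

*Proof of Corollary 4.* By Lemma 9, $A/a=O(1)$ and $\ell_m=O(m^{-1/d})$. Also $mb=O(\log^{-7/2}n)$. Hence Theorem 3 applies for large $n$.

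Let $d'=\max\{d,2\}$. Moving each record to its nearest candidate gives $\mathbb E\,W_1(\mu_S,\hat\mu_T)\le\ell_m$. By [1, Appendix E], $\mathbb E\|\tilde\mu_T-\hat\mu_T\|_{\rm BL}=\tilde O(\sigma m^{1-1/d'})$, and drawing $m$ samples has expected $W_1$ error $\tilde O(m^{-1/d'})$. The projection of $\tilde\mu_T$ is within $2\|\tilde\mu_T-\hat\mu_T\|_{\rm BL}$ of $\hat\mu_T$. Adding these bounds proves the claim. ∎

### C.1 Lemmata used in these proofs

**Lemma 7 (Contraction).** *Under the hypotheses of Theorem 3, consider two runs on the same dataset with current distributions $\nu,\nu'$. Their next distributions can be coupled so that*
$$\mathbb E\,W_1(\nu_{\rm next},\nu'_{\rm next})\le\tfrac12W_1(\nu,\nu')+e^{-m/2}.$$

*Proof.* Put $W=W_1(\nu,\nu')$. Draw the pairs $(V[i],V'[i])$ independently from a maximal coupling of $\nu Q$ and $\nu'Q$. Use the same noise in both runs. By (7), the law of either entry, restricted to the event $V[i]\ne V'[i]$, is at most $AW\lambda$.

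Change $V$ into $V'$ one entry at a time. At position $i$, let $U$ be the list of the other entries, which keep their indices and noise coordinates. These entries are independent of each other and of the $i$th pair, and each has law at least $a\lambda$. Let $w(U)$ be the weight measure of $U$, and let $w(U,y)$ be the weight measure after inserting $y$ at position $i$. By the triangle inequality through $w(U)$, the $i$th change has expected cost at most $2AWI_i$, where
$$I_i=\mathbb E\int\|w(U,y)-w(U)\|_{\rm BL}\,\lambda(dy).$$

For a record $x$, consider the open ball about $x$ that reaches the nearest entry of odd index less than $i$. If there is no such entry, take all of $\Omega$. Let $\theta$ be the largest $\lambda$-measure of these balls over the $n$ records. By the tie rule, $y$ can win the vote of $x$ only from inside the ball of $x$.

For $v\in(0,1)$, take the smallest closed ball about $x$ with measure at least $v$. If one of these $\lfloor i/2\rfloor$ entries falls in it, the open ball has measure at most $v$. Hence $\mathbb P[\theta>v]\le ne^{-av\lfloor i/2\rfloor}$. Integration gives
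$$\mathbb E\,\theta\le\frac{3\log(en)}{ai}.$$

Let $\ell$ be the average distance from a record to its nearest even-indexed entry of $U$. There are at least $m/4$ such entries, so $\mathbb E\,\ell\le\ell_m$. Moreover, $\ell$ is independent of $\theta$.

Now fix $U$ and integrate over $y$ and the noise. The insertion has three effects.

- Each vote that changes moves by at most twice the record's distance to $U$. This costs at most $2\theta\ell$.
- The new bin has a $\psi$-term, which costs at most $H+\sigma\le b/4$.
- An old bin with vote mass $h$ loses on average at most $\theta h$. By Lemma 8, the changes in the old $\psi$-terms cost at most $mb\theta$ in total.

Thus $I_i\le(2\ell_m+mb)\,\mathbb E\,\theta+b/4$. Summing over $i$ and using (3),
$$\mathbb E\|w-w'\|_{\rm BL}\le12\,\frac Aa\log(en)\log(em)(\ell_m+mb)\,W\le W/8.$$
Apply (8) when the noise is good, and use $W_1\le1$ otherwise. ∎

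**Lemma 8.** *If $0\le h'<h$ and $Z\sim\mathcal N(0,\sigma^2)$, then $\mathbb E|\psi(h,Z)-\psi(h',Z)|\le b(h-h')/h$.*

*Proof.* If $h'\le h/2$, the left side is at most $2(H+\sigma)\le b/2$, which suffices.

Suppose $h'>h/2$. The difference vanishes for $Z\ge H-h'$. It equals $h-h'$ for $Z<H-h$, and it is at most $H+h-h'$ in between. With $\varphi$ the density of $Z$, its expectation is at most
$$(h-h')\Big(\mathbb P[Z<H-h']+H\sup_{z\le H-h'}\varphi(z)\Big).$$
Markov's inequality gives $h'\,\mathbb P[Z<H-h']\le H+\sigma$. For $z\le H-h'$, we have $h'\varphi(z)\le(H+|z|)\varphi(z)\le H/\sigma+1$. The expression in parentheses is therefore at most $b/(4h')\le b/h$. ∎

**Lemma 9.** *On every convex body, the replacing API is $(a,A)$-smooth with $A/a\le C\alpha^{-d-1}$ and $\ell_m\le C(L/m)^{1/d}$, where $C$ depends only on $d$.*

*Proof.* For $E\subset\Omega$, let $E_t=\{y:\Pi y\in E,\ \operatorname{dist}(y,\Omega)\le t\}$. Set $\lambda(E)=\operatorname{vol}(E_1)/\operatorname{vol}(\Omega_1)$. The denominator is of constant order. The top-scale Gaussian density is bounded below on $\Omega_1$, so we may take $a=c/L$.

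The map $y\mapsto\Pi y+t(y-\Pi y)$ is $(1+t)$-Lipschitz and sends $E_1$ onto $E_t$. Hence $\operatorname{vol}(E_t)\le(1+t)^d\operatorname{vol}(E_1)$. Summing over integers $t$ gives
$$\int_{\Pi^{-1}E}e^{-\operatorname{dist}(y,\Omega)^2/4}\,dy\le C\lambda(E).$$
For $z\in\Omega$, the gradient in $z$ of the $\mathcal N(z,s_l^2I)$ density at $y$ has norm at most $Cs_l^{-d-1}e^{-\operatorname{dist}(y,\Omega)^2/4}$. Integrating along segments and averaging over $l$ gives $A=C\alpha^{-d-1}/L$.

Finally, $\Pi$ is $1$-Lipschitz, so $\lambda(B(x,r))\ge cr^d$ for $x\in\Omega$ and $r\le1$. This gives the bound on $\ell_m$. ∎

## Appendix D. Proof of Theorem 5

Fix an integer $D$ with $D^\eta\ge10^5$. Let $k$ be the largest integer with $4(2D)^k\le T$. Consider the complete $D$-ary tree of depth $k$, and put
$$\tau_\ell=2^kD^\ell,\qquad\Delta=gm/n\in[T^{\eta-1/2},2].$$

We define a process on this tree, with parameters $\omega\in[1,2]$ and $\theta_\ell\in[1/(3\tau_\ell),1/\tau_\ell]$. At each time $t\ge1$, a node $u$ of depth $\ell$ has a *birth* with probability $1/\tau_\ell$, and it draws a uniform $\xi_{u,t}\in[0,1]$. All these variables are independent.

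Start with $X_u(1)=0$. Set $X_u(t+1)=1$ exactly when there is a birth at time $t$, or when $X_u(t)=1$ and $\xi_{u,t}$ is at least the death probability of $u$. For a non-root node with predecessor $u^-$, the death probability is $\theta_\ell$ if $X_{u^-}(t)=1$, and $\theta_\ell e^{-\omega}$ otherwise. For the root it is $\theta_0$. Define $X'$ from the same variables, with death probability $\theta_0e^{-\Delta}$ at the root.

*Proof of Theorem 5.* Let $Y$ be the sum of $X_u(T+1)$ over the leaves, and define $Y'$ likewise. The list $V_{T+1}$ can be generated from $S_T$ without the data. By Lemma 10, it suffices to show that the total variation distance between $Y$ and $Y'$ tends to $1$ as $T\to\infty$.

**The means.** By induction, $X'_u\ge X_u$ at even depths and $X'_u\le X_u$ at odd depths. Fix $u$ of depth $\ell\ge1$ and a time $t\ge4\tau$, where $\tau=\tau_\ell$. For $t-\tau\le j<t$, consider the event that:

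- $u$ has a birth in $[t-2\tau,t-\tau)$ and none in $[t-\tau,t)$;
- $\xi_{u,j}\in[\theta_\ell e^{-\omega},\theta_\ell)$;
- $\xi_{u,j'}\ge\theta_\ell$ at all other times $j'\in[t-2\tau,t)$.

These events are disjoint, and they are independent of the ancestors of $u$. Their total probability is at least
$$(1-e^{-1})\cdot\tfrac14\cdot\tfrac13(1-e^{-\omega})\cdot\tfrac1{16}\ge10^{-3}.$$
On the $j$th event, $X_u(t)=1-X_{u^-}(j)$, and the same holds for $X'$. Note that $j\ge4\tau_{\ell-1}$.

At the root, the same events with $\Delta$ in place of $\omega$ force a disagreement, and their total probability is at least $10^{-3}\Delta$. Induction on the depth gives $\mathbb P[X_u(t)\ne X'_u(t)]\ge10^{-3(\ell+1)}\Delta$. All leaf disagreements have the same sign, so
$$|\mathbb EY-\mathbb EY'|\ge D^k10^{-3(k+1)}\Delta.\tag{9}$$

**The variances.** Resample the birth indicator and $\xi_{u,t}$ at one pair $(u,t)$, with $u$ of depth $\ell$. This has an effect only if the old or new values include a birth or satisfy $\xi_{u,t}<\theta_\ell$. That event has probability at most $4/\tau_\ell$.

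A disagreement at $u$ ends at its next birth time $t^+>t$. It can spread to a child $v$ only at a time $j\in(t,t^+]$ with $\xi_{v,j}<\theta_{\ell+1}$. So the number of affected leaves is at most $R(u,t)$, where $R=1$ at leaves and otherwise
$$R(u,t)=\sum_{v\text{ child of }u}\ \sum_{t<j\le t^+}\mathbf 1\{\xi_{v,j}<\theta_{\ell+1}\}\,R(v,j).$$
This variable is independent of the resampled values.

Let $J$ be the number of nonzero indicators in the sum. The gap $t^+-t$ is geometric with mean $\tau_\ell$, and $D\theta_{\ell+1}\le1/\tau_\ell$. Hence $\mathbb EJ^2\le3$. Each $R(v,j)$ depends only on births at $v$ and on variables below $v$, so it is independent of $t^+$ and the indicators. By Cauchy–Schwarz and induction, $\mathbb ER(u,t)^2\le3^{k-\ell}$. The Efron–Stein inequality now gives
$$\operatorname{Var}Y\le\frac12\sum_{\ell=0}^kD^\ell\,T\,\frac4{\tau_\ell}\,3^k\le16(k+1)3^kD^{k+1}.\tag{10}$$
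The same bound holds for $Y'$.

By (9) and (10), the ratio of the gap between the means to either standard deviation is at least
$$c_D\,\Delta\,(\sqrt D/10^4)^k\ge c'_D\big(D^\eta/(2\cdot10^4)\big)^k.$$
This tends to infinity, so Chebyshev's inequality proves the claim about total variation.

For the last assertion, choose an event with probability at least $0.9$ under one dataset and at most $0.1$ under the other. If $g\varepsilon\le1$, then (2) with $\delta=\varepsilon/10$ gives $0.9\le0.2e$, which is false. ∎

### D.1 Lemma used in the proof of Theorem 5

**Lemma 10.** *Under the hypotheses of Theorem 5, there are a convex body, points $z_u$, parameters $\omega,\theta_\ell$ as above, and datasets $S,S'$ differing in $g$ records, with the following property. The process $(\mathbf 1\{z_u\in V_t\})_{u,\,t\le T+1}$ is within total variation distance $o(1)$ of $X$ under $S$, and of $X'$ under $S'$. Here $o(1)\to0$ as $T\to\infty$, uniformly in $m,n,\alpha,\sigma,H$.*

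*Proof.* Constants may depend on $d$ and $D$. Let $N\le T$ be the number of nodes.

**Step 1: a planar configuration.** Take $D$ distinct unit vectors in $\mathbb R^2$ with pairwise angles at most $0.01$. Give the $j$th child of each node the $j$th vector, and give the root the first. Write $e_u$ for the vector of $u$, and $e_u^\perp$ for its rotation by a right angle.

Fix a small $r>0$ depending on $D$, and put the site of the root at $0$. For $u$ of depth $\ell$ and each child $v$ of $u$, define:

- the *site* $p_v=p_u+r^\ell e_v$;
- the *fallback point* $q_u=p_u+2r^\ell e_u^\perp$;
- the *base voter* of $u$, at $p_u+0.9r^\ell e_u^\perp$;
- the *edge voter* of $(u,v)$, at $p_u+r^\ell e_v/3$.

We rank the sites and fallback points by their distance from each voter, in units of $r^\ell$. Those of nodes outside the subtree of $u$ are at distance at least $c/r$.

The base voter is at distance $0.9$ from $p_u$, $1.1$ from $q_u$, and at least $1.3$ from all others.

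The edge voter is at distance $1/3$ from $p_u$, $2/3$ from $p_v$, and $\sqrt{4/9+4r^2}\le2/3+3r^2$ from $q_v$. Points of strict descendants of $v$ are at distance at least $2/3+r/2$, as one sees by projecting on $e_v$. All others are at distance at least $2/3+c$.

So the base voter's ranking begins $p_u,q_u$, and the edge voter's begins $p_u,p_v,q_v$. These rankings have multiplicative margins that depend only on $D$.

**Step 2: the domain.** Regard the plane as a subspace of $\mathbb R^{d-1}$. Choose a constant $\iota>0$ so small that distorting distances by a factor of at most $\sqrt{1+\iota^2}$ preserves these rankings. Define a cone and its polar by
$$\mathcal C=\{(x,h):h\ge\iota|x|\},\qquad\mathcal C^\circ=\{t(y,-1):t\ge0,\ |y|\le\iota\}.$$
The standard Gaussian measure on $\mathcal C^\circ$ induces a measure with positive continuous density on the ball $\{|y|\le\iota\}$.

Assign the mass $-\log(1-1/\tau_\ell)/m$ to each site of depth $\ell$. These masses sum to at most $2(k+1)2^{-k}/m$. Divide the remaining mass equally among the fallback points, so that each gets at least $c/N$. List all sites and fallback points as $x_i$, with masses $a_i$.

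We use a Minkowski-type theorem [16]. Take a positive continuous density on a convex body, distinct points $x_i$, and positive numbers $a_i$ summing to its total mass. Then there are heights $h_i$ such that the cell on which $\langle y,x_i\rangle-h_i$ is maximal has mass $a_i$.

With these heights, let $P=\operatorname{conv}\{(x_i,h_i)\}+\mathcal C$. The normal cone of $P$ at $(x_i,h_i)$ is the cone over the $i$th cell, so it has Gaussian measure $a_i$. Also, $P$ is the epigraph of an $\iota$-Lipschitz function $f$ with $f(x_i)=h_i$. For a small $\zeta>0$, set
$$\Omega=\zeta P\cap B(0,1/2).$$
Embed the configuration by $x\mapsto\zeta(x,f(x))$, which preserves the rankings. Let $z_u$ be the image of $p_u$. We call the images of the $x_i$ *vertices*.

Let $\zeta\to0$ with everything else fixed. Then $\Omega$ tends to $\mathcal C\cap B(0,1/2)$. A point in the interior of the $i$th normal cone eventually projects to vertex $i$. A point outside $\mathcal C^\circ$ has a projection that stays away from $0$. Both statements survive shifts of size $O(\zeta)$.

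In the limit, a variation is therefore either a vertex or farther from every voter than all vertices are. A variation of a vertex equals vertex $i$ with limiting probability $a_i$, at every scale.

For a uniform parent $z$, this limiting probability lies between $ca_i/L$ and $a_i$. The upper bound holds because $|y-z|\ge|y|$ for $y\in\mathcal C^\circ$ and $z\in\mathcal C$. The lower bound follows at the top scale from $|y-z|\le|y|+1$. We choose $\zeta$ so small that using these limits for all variations costs at most $1/T$ in total variation.

**Step 3: the datasets.** Place $\lceil n/m\rceil$ records at each edge voter, and let $\omega=m\lceil n/m\rceil/n$. Put $\chi=\mathbb E[e^{-mZ}\mid|Z|<H]\in[1,e]$, where $Z\sim\mathcal N(0,\sigma^2)$. Give each base voter of depth $\ell$ a mass $b_\ell/m$ such that
$$\theta_\ell:=\chi\exp\big(-b_\ell-D\omega\mathbf 1\{\ell<k\}\big)\in[1/(3\tau_\ell),1/\tau_\ell].$$
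This is possible because one record changes $b_\ell$ by $m/n\le1$. For large $T$, we have $2\le b_\ell\le C\log T$.

These groups use $O((n/m)N\log T)=o(n)$ records. Put all others at one fallback point to obtain $S$. Move $g$ of them to the base voter of the root to obtain $S'$.

**Step 4: the dynamics.** With probability $1-o(1)$, all of the following hold:

- no site appears in $V_1$;
- every fallback point appears in every round;
- every noise coordinate satisfies $|Z_i|<H$.

Then all votes go to vertices, and bins without votes get weight zero. So all later parents are vertices.

By Step 1, a present site receives the votes of its base voter and of its outgoing edge voters. It receives those of its incoming edge voter exactly when its predecessor is absent. It receives no others. Its vote mass $h_u$ is at least $2/m\ge2H$, so it passes the threshold. The total weight is $1+O(N/m)$, and the sites together have weight $O(N\log T/m)$.

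We apply Le Cam's Poisson approximation. If $m$ independent draws fall in category $u$ with probability $\pi_u$, then the counts are within $m(\sum_u\pi_u)^2$ in total variation of independent Poisson variables with means $m\pi_u$.

For the sampling step, this replaces the numbers of copies of the sites by independent Poisson variables with means $m(h_u+Z_u)$. The error is $O(N^2\log^2T/m)$, including the cost of replacing the total weight by $1$. After averaging over the truncated noise, present sites are lost independently with probabilities $\chi e^{-mh_u}$. These are exactly the death probabilities of $X$ under $S$, and of $X'$ under $S'$.

For the variation step, the same approximation gives independent births with probabilities $1/\tau_\ell$, with error $O(1/m)$. Over all rounds, the errors add up to $O(T^3\log^2T/m)$. This is $o(1)$ because $m\ge T^4$. ∎
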